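# Kernel Regression and Classification Are Equivalent to the Gaussian Sequence Model in Large Dimensions: The Sharp Source Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The known optimal rates of kernel regression on $\mathbb S^d$ with $n\asymp d^\gamma$ samples agree with those of a Gaussian sequence model. We determine exactly when the two are the same statistical problem. For a target in a ball of the interpolation space $[\mathcal H]^s$ of an inner product kernel, their Le Cam distance tends to zero if and only if
$$s>\frac{\gamma}{2\lceil\gamma/2\rceil}.$$
This is the condition that the minimax rate be $o(n^{-1/2})$. The same threshold holds for a general class of response models, including logistic classification and regression with heavy-tailed noise. The region of equivalence contains balls of unbounded functions, and cases in which every deterministic design fails. For fixed $s\in(1/2,1)$, equivalence is lost and regained as $\gamma$ grows.

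## 1 Introduction

The neural tangent kernel (Jacot et al., 2018) made kernel methods a standard model for wide neural networks, and drew attention to the large-dimensional setting $n\asymp d^\gamma$. For inner product kernels on the sphere, Zhang, Li, Lu and Lin (2024) studied this setting under the source condition $f\in[\mathcal H]^s$. They identified the rate
$$r_d=\max_{k\in\{0,1,2,\dots\}}\min\{d^{-ks},\,d^{k-\gamma}\}\tag{1}$$
as a minimax lower bound, up to an arbitrarily small loss in the exponent. They also described its plateaus and multiple descents, and found when kernel ridge regression attains it. Lu, Ding, Zhang and Lin (2024) then proved that $r_d$ is the exact minimax rate and computed the constant.

Both the rate and the constant are what one would get by observing every Fourier coefficient of $f$ with independent Gaussian noise of variance $\sigma^2/n$. So far, this agreement has been checked one quantity at a time. Le Cam equivalence would establish it at once for all priors and all bounded losses, including those of testing and of confidence sets. Lu, Ding, Zhang and Lin (2024, Section 6) state the question as open in large dimensions, even for $s>1$.

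We answer it for all $s>0$ and $\gamma>0$, without requiring Gaussian responses. The contributions are as follows.

- We prove equivalence for $s>s_*(\gamma):=\gamma/(2\lceil\gamma/2\rceil)$ (Theorem 1). The response may be discrete, so the result covers classification as well as regression.

- We prove that equivalence fails for $s\le s_*(\gamma)$, in each of these response models (Theorem 2). If $\sqrt n\,r_d\to\infty$, the Le Cam distance tends to its largest possible value.

- We show that random sampling is essential. In part of the region of equivalence, every deterministic design fails (Proposition 4). There the proof matches $n$ samples with a polynomially larger number of Gaussian coordinates, by using the $nd$ degrees of freedom of the inputs.

### 1.1 Related work

In fixed dimension, equivalence of regression and white noise is due to Brown and Low (1996). Brown, Cai, Low and Zhang (2002) treated random designs, Reiß (2008) multivariate designs, and Kroll (2025) the sphere. The smoothness required is more than half the dimension, which is the condition for a Sobolev ball to be uniformly bounded; see Brown and Zhang (1998) for counterexamples. Jirak, Meister and Rohde (2026) treat additive regression. Grama and Nussbaum (1998, 2002) treat non-Gaussian responses on an interval, and we use their variance-stabilized Gaussian model. Localization by sample splitting comes from Nussbaum (1996).

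In large dimensions, the literature describes risks. Besides the two papers above, see Ghorbani et al. (2021), Lu et al. (2023) and Misiakiewicz and Saeed (2024). Recent extensions to other algorithms and kernels are in Lu, Lin, Xia and Huang (2026) and Zhou et al. (2026). These results do not bound the Le Cam distance.

Several tools are adapted from work on normal approximation. Integration by parts against a Stein kernel, combined with Gaussian interpolation, appears in Ledoux, Nourdin and Peccati (2015). Mikulincer (2022) used Stein kernels for sums of random tensors. Fathi (2021) obtained higher-order expansions by iterating a Poincaré inequality. Bally and Caramellino (2016) used integration by parts to regularize sums of independent vectors. Here these ideas must work under non-contiguous alternatives, and in a dimension that may exceed $n$.

## 2 Preliminaries

Let $\mu$ be the uniform distribution on $\mathbb S^d$. Throughout, $\gamma>0$ is fixed, $n\asymp d^\gamma$ and $d\to\infty$.

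*Notations.* We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor. Constants $c,C>0$, and those in $\lesssim$ and $\asymp$, do not depend on $d$. Put $L=\log d$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le CL^Cb$. A quantity is *negligible* if it is $O(d^{-C})$ for every $C$. All statements are for large $d$.

### 2.1 Inner product kernel and interpolation space

Let $V_k$ be the space of spherical harmonics of degree $k$. Its dimension $N_k$ increases with $k$, and $N_k\asymp d^k$ for fixed $k$. Let $\phi_k:\mathbb S^d\to\mathbb R^{N_k}$ list an orthonormal basis of $V_k$. We write $f_k$ for the projection of $f$ on $V_k$, and use $f_{\le k}$ and $f_{\ge k}$ in the same way. A polynomial on the sphere is identified with its vector of coefficients.

**Assumption 1 (Inner product kernel).** *The kernel is $\Phi(\langle x,x'\rangle)$, where $\Phi(t)=\sum_{j\ge0}a_jt^j$ does not depend on $d$, all $a_j>0$, and $\Phi(1)<\infty$.*

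The kernel has an eigenvalue $\mu_k$ on $V_k$, with $\mu_k\asymp d^{-k}$ for fixed $k$ (Zhang, Li, Lu and Lin, 2024, Appendix B.1). For fixed $s,R>0$, the parameter space is the ball of $[\mathcal H]^s$,
$$\mathcal B=\Big\{f:\ \sum_k\mu_k^{-s}\|f_k\|^2\le R^2\Big\}.$$
Since $\mu_lN_l\le\Phi(1)$ for every $l$, we have, for each fixed $k$,
$$\sup_{f\in\mathcal B}\|f_{\ge k}\|^2\lesssim d^{-ks}.\tag{2}$$

### 2.2 Response models and Le Cam distance

Let $p(y|t)$, $t\in\mathbb R$, be positive probability densities with respect to a $\sigma$-finite measure $dy$ on $\mathbb R$. Define
$$\ell(y,t)=\log p(y|t),\qquad \psi=\partial_t\ell,\qquad I(t)=\mathbb E_t\psi(y,t)^2,\qquad \Gamma(t)=\int_0^t\sqrt{I(t')}\,dt'.$$

**Assumption 2 (Response model).** *The family does not depend on $d$, distinct $t$ give distinct laws, and $I(t)>0$ for all $t$. The function $\ell(y,\cdot)$ is smooth, and $\sup_{y,t}|\partial_t^r\ell(y,t)|<\infty$ for every $r\ge2$.*

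Examples are additive Gaussian, logistic, Student or Cauchy noise, where $I$ is constant and $\Gamma(t)=\sqrt I\,t$. Another is logistic classification, where $\Gamma(t)=2\arctan e^{t/2}-\pi/2$.

We compare two experiments indexed by $f\in\mathcal B$.

- In the *sampling experiment* $\mathcal E_n$ we observe $n$ independent pairs $(x_i,y_i)$ with law $P_f=\mu(dx)\,p(y|f(x))\,dy$.

- In the *Gaussian sequence model* $\mathcal G_n$ we observe every Fourier coefficient of $\Gamma(f)$, each with independent $N(0,1/n)$ noise.

For Gaussian noise of variance $\sigma^2$, $\mathcal G_n$ is the usual sequence model with noise variance $\sigma^2/n$.

Write $G_f$ for the law of the observation in $\mathcal G_n$. The deficiency is
$$\delta(\mathcal G_n,\mathcal E_n)=\inf_{\mathsf K}\sup_{f}\|\mathsf KG_f-P_f^{\otimes n}\|_{TV}\in[0,1],$$
where $\mathsf K$ ranges over Markov kernels. The deficiency $\delta(\mathcal E_n,\mathcal G_n)$ is defined symmetrically, and the Le Cam distance $\Delta$ is the larger of the two. It satisfies the triangle inequality and is unchanged by passing to a sufficient statistic. For losses in $[0,1]$, every risk function in $\mathcal E_n$ can be matched in $\mathcal G_n$ up to $\delta(\mathcal G_n,\mathcal E_n)$ (Le Cam and Yang, 2000).

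## 3 Main results

### 3.1 The threshold for equivalence

Recall that
$$s_*(\gamma)=\frac{\gamma}{2\lceil\gamma/2\rceil}\in(0,1].$$

**Theorem 1 (Equivalence).** *Suppose that Assumptions 1 and 2 hold and that $s>s_*(\gamma)$. Then $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*

**Theorem 2 (Non-equivalence).** *Suppose that Assumptions 1 and 2 hold and that $0<s\le s_*(\gamma)$. Then $\liminf\delta(\mathcal G_n,\mathcal E_n)>0$. If $\sqrt n\,r_d\to\infty$, then $\delta(\mathcal G_n,\mathcal E_n)\to1$. The latter holds in particular when $s<s_*(\gamma)$ and $\gamma$ is not an even integer.*

*Relation with the minimax rate.* By (1), $\sqrt n\,r_d\to0$ if and only if every integer $k\ge\gamma/2$ satisfies $ks>\gamma/2$. This is the condition $s>s_*(\gamma)$. Hence
$$\Delta(\mathcal E_n,\mathcal G_n)\to0\quad\Longleftrightarrow\quad r_d=o(n^{-1/2}).$$

*Periodic loss of equivalence.* As a power of $n$, the rate $r_d$ is not monotone in $\gamma$, and it can cross $n^{-1/2}$ several times. For $s\le1$, equivalence holds exactly on the intervals $2q-2<\gamma<2qs$, $q=1,2,\dots$

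| Source condition | Values of $\gamma$ with equivalence |
|---|---|
| $s>1$ | all |
| $s=1$ | all except $2,4,6,\dots$ |
| $s=3/4$ | $(0,\tfrac32)\cup(2,3)\cup(4,\tfrac92)$ |
| $s\le1/2$ | $(0,2s)$ |

*What the sequence model misses.* A realized design measures some directions more accurately than others, and the statistician can see which ones. The proof of Theorem 2 turns this into an ellipsoidal confidence statement that cannot be matched in $\mathcal G_n$. So equality of the minimax constants, which Lu, Ding, Zhang and Lin (2024) prove for all $s>0$, does not imply equivalence.

### 3.2 Applications

The following is immediate from Theorem 1.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold and that $s>s_*(\gamma)$. The minimax risks of $\mathcal E_n$ and $\mathcal G_n$ differ by $o(1)$, uniformly over all losses with values in $[0,1]$ and all subsets of $\mathcal B$. So do the Bayes risks, uniformly over priors on $\mathcal B$. Regression with additive noise of Fisher information $I$ is asymptotically equivalent to regression with $N(0,1/I)$ noise.*

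The losses may depend on $d$. The corollary therefore transfers rates and exact constants in probability, powers of tests, and coverage probabilities.

**Proposition 4 (Deterministic designs).** *Suppose that Assumptions 1 and 2 hold and that $s\le\gamma/(\lfloor\gamma\rfloor+1)$. Replace the random inputs by any $n$ deterministic points. Then the Le Cam distance to $\mathcal G_n$ stays bounded away from zero, even over the polynomials in $\mathcal B$.*

Thus, when $2q-2<\gamma<2q-1$ and $\gamma/(2q)<s\le\gamma/(2q-1)$, the random design gives equivalence although none of its realizations does. No argument that fixes the design can prove Theorem 1.

## 4 Conclusion and discussion

On the sphere in large dimensions, the Gaussian sequence model describes regression and classification completely if and only if the minimax rate is faster than $n^{-1/2}$. The response distribution enters only through $\Gamma$, and it does not affect the threshold.

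The proof of Theorem 1 first reduces the sampling experiment to an exponential family of polynomials of degree at most $K=2\lceil\gamma/2\rceil-1$. Its dimension, of order $d^K$, may exceed $n$, but it is always much smaller than $nd$. We then rotate the sufficient statistic into a Gaussian vector, one degree at a time, starting from the highest. The cost of a rotation is the error in Stein's identity in the single direction of the parameter. A high-order expansion, whose small parameter is $d^K/(nd)$, shows that this error vanishes.

Three questions remain. We use the uniform design, and do not know how far the threshold persists for other input distributions. Below the threshold we do not determine the reverse deficiency $\delta(\mathcal E_n,\mathcal G_n)$. Finally, our Markov kernels involve conditional sampling, and we do not know whether they can be computed in polynomial time.

---

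# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 4. Appendix C states the standard facts (F1)–(F8) used in the proofs.

## A Proof of Theorem 1

Sections A.1 and A.2 construct a local exponential family. Sections A.3–A.5 compare it with a Gaussian shift. Section A.6 removes the localization.

Put
$$q=\lceil\gamma/2\rceil,\qquad K=2q-1,\qquad \varepsilon=\frac{d^{q-1}}n+d^{-qs},\qquad \alpha=\frac{d^{K-1}}n .$$
Since $q-1<\gamma/2<qs$,
$$\sqrt n\,\varepsilon\lesssim d^{-c},\qquad \alpha\lesssim d^{-c},\qquad q(1-s)<1.\tag{3}$$
In particular, $s>1/2$ if $q\ge2$. If $q=1$, then $\alpha=1/n$.

On the sphere, $\nabla$ is $d^{-1/2}$ times the usual gradient, and $\mathcal L$ is $d^{-1}$ times the Laplace–Beltrami operator. The $r$-th derivative tensor of a function on a Euclidean space is written $\partial^r$. Bounds in $L^p$ are meant for every fixed $p<\infty$.

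### A.1 Graded polynomials

Call a polynomial $b$ of degree at most $K$ *graded* if $\|b_k\|\prec d^{-ks/2}$ for $0\le k\le K$. Call a function $a$ on the sphere a *multiplier* if $a=\Psi(b)$, where $b$ is a vector of boundedly many graded polynomials and $\Psi$ is smooth with
$$|\partial^r\Psi(t)|\prec e^{CL|t-b_0|}\qquad\text{for each fixed }r\ge0.$$
All estimates below are uniform once the constants in these definitions are fixed.

**Lemma 5.**

1. *If $b$ is graded, then $\int\exp\big(d^c\sum_{k\ge1}|b_k|\big)d\mu\le2$ for some $c>0$.*
2. *If $a$ is a multiplier and $k\ge0$ is fixed, there is a polynomial of degree less than $k$ within $O_\prec(d^{-ks/2})$ of $a$ in $L^p$. It is $0$ for $k=0$ and $\Psi(b_0)$ for $k=1$. In particular, $\|a_{\ge k}\|\prec d^{-ks/2}$.*

*Proof.* By (F1) and (F2), $\|b_k\|_p\lesssim\min(p,d)^{k/2}\|b_k\|$, uniformly over all $p\ge1$. For $k=1$ this is $O_\prec(p\,d^{-s/2})$. For $2\le k\le K$ it is $O_\prec(p\,d^{k(1-s)/2-1})$, and $k(1-s)<2$ by (3). Hence $\|\sum_{k\ge1}|b_k|\|_p\le p\,d^{-2c}$ for all $p\ge1$. Summing the exponential series gives part 1.

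For part 2, put $b(\tau)=\sum_k\tau^kb_k$ for $0\le\tau\le1$. The $l$-th derivative of $\tau\mapsto\Psi(b(\tau))$ is a fixed linear combination of the terms
$$\tau^{k_1+\dots+k_r-l}\,\partial^r\Psi(b(\tau))[b_{k_1},\dots,b_{k_r}],\qquad k_i\ge1,\quad k_1+\dots+k_r\ge l.$$
At $\tau=0$ it is a polynomial in $x$ of degree at most $l$. For every $\tau$, its $L^p$ norm is $O_\prec(d^{-ls/2})$, by part 1, Hölder's inequality and (F2). Taylor's formula in $\tau$, with remainder of order $k$, finishes the proof. ∎

**Lemma 6.** *Suppose that $s\ge1/2$. Let $a$ be a multiplier, let $\zeta\in V_j$ with $j\le K$, and let $k_1,\dots,k_r\le j$ with $r\ge0$ fixed. Put $\varphi=\phi_{k_1}\otimes\dots\otimes\phi_{k_r}$. Then*
$$\Big|\int a\varphi\,d\mu\Big|\prec d^{jr/4},\qquad \Big|\int a\zeta\varphi\,d\mu\Big|\prec\|\zeta\|\,d^{j(r-1)/4}.$$

*Proof.* Consider the kernel
$$\langle\varphi(x),\varphi(x')\rangle=\prod_i\langle\phi_{k_i}(x),\phi_{k_i}(x')\rangle.$$
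As a function of $x'$, the $i$-th factor lies in $V_{k_i}$ and has norm $N_{k_i}^{1/2}$. By Hölder's inequality and (F2), the kernel has $L^2$ norm $O(d^{jr/2})$. By (F1), it acts on $V_l$ as a scalar $t_l$, so $N_lt_l^2\lesssim d^{jr}$. For any $g\in L^2$ we get
$$\Big|\int g\varphi\,d\mu\Big|^2=\sum_lt_l\|g_l\|^2\lesssim d^{jr/2}\sum_lN_l^{-1/2}\|g_l\|^2.\tag{4}$$
Taking $g=a$ gives the first bound.

Now take $g=a\zeta$. The terms with $l\ge j$ contribute $O_\prec(d^{-j/2}\|\zeta\|^2)$ to the last sum in (4). Let $l<j$ and $b\in V_l$. The product $\zeta b$ is orthogonal to all polynomials of degree less than $j-l$. Therefore
$$|\langle a\zeta,b\rangle|=|\langle a_{\ge j-l},\zeta b\rangle|\prec d^{-(j-l)s/2}\|\zeta\|\|b\|.$$
The $l$-th term is thus $O_\prec(d^{-l/2-(j-l)s}\|\zeta\|^2)$. Since $s\ge1/2$, this is again $O_\prec(d^{-j/2}\|\zeta\|^2)$. ∎

### A.2 A local exponential family

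By (2), there is a constant $A$ such that $f_{\le K}\in\mathcal F$ for all $f\in\mathcal B$, where
$$\mathcal F=\{b:\ \deg b\le K,\ \|b_k\|\le Ad^{-ks/2}\text{ for all }k\}.$$
A *centre* is a polynomial $h=\tilde h+t$, where $\tilde h\in\mathcal F$ has degree less than $q$ and $t\in[-1,1]$.

Fix a smooth nondecreasing function $\chi$ with compactly supported derivative, equal to the identity on $[-A-2,A+2]$. Put $\bar\Gamma=\Gamma\circ\chi$. Let $b$ be a centre or an element of $\mathcal F$. By Lemma 5, both $b-\chi(b)$ and $\Gamma(b)-\bar\Gamma(b)$ are negligible in $L^p$. Moreover, $\bar\Gamma(b)$ is a multiplier.

Fix a centre $h$; all bounds will be uniform in $h$. Call $y$ *regular* if $|\psi(y,0)|\le L$. Define
$$Q_0=\mu(dx)\,p\big(y|\chi(h(x))\big)dy,\qquad w_y(t)=\mathbf 1\{y\text{ regular}\}\frac{\psi(y,\chi(t))}{\sqrt{I(\chi(t))}},$$
and put $W=w_y(h(x))$ and $W^0=w_y(h_0)$. The function $w_y$ and each of its derivatives are $O(L)$. By (F4), up to uniformly negligible errors,
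$$\mathbb E_{Q_0}[W|x]=0,\qquad \mathbb E_{Q_0}[W^2|x]=1.\tag{5}$$

The feature vector of a sample $(x,y)$ is
$$\xi=n^{-1/2}\big(W\phi_0(x),\dots,W\phi_{K-1}(x),\,W^0\phi_K(x)\big).$$
The weight of the last block does not depend on $x$; this is what gives (8) below. For a polynomial $b$ of degree at most $K$, set
$$X_b=\sqrt n\langle b,\xi\rangle=Wb+(W^0-W)b_K,\qquad Q_b=\frac{e^{X_b}}{\mathbb E_{Q_0}e^{X_b}}\,Q_0 .$$
For an arbitrary fixed $C_0$, define the local parameter sets
$$\Theta=\{\theta:\deg\theta\le K,\ \|\theta_k\|^2\le L^{C_0}\min(\varepsilon,d^{-ks})\text{ for all }k\},$$
$$\Theta^\circ=\{\theta\in\Theta:\ |\theta_0|\le L^2/\sqrt n\}.$$

**Lemma 7.** *Let $\theta\in\Theta$. In $L^p(Q_0)$,*
$$\frac{dQ_\theta}{dQ_0}=1+O_\prec(\sqrt\varepsilon).\tag{6}$$
*In $L^p(Q_\theta)$, the quantities $X_b$, $\nabla X_b$ and $\mathcal LX_b$ are $O_\prec(\|b\|)$, and*
$$X_b=Wb+O_\prec(d^{-s/2}\|b_K\|),\qquad \nabla X_b=W\nabla b+O_\prec(d^{-s/2}\|b\|).\tag{7}$$
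*For all $(x,y)$,*
$$\|\nabla\xi\|_{op}^2\prec\alpha.\tag{8}$$
*For regular $y$, let $\rho_y$ be the $\mu$-density of $x$ given $y$ under $Q_\theta$. Then $\rho_y$ times any fixed product of factors $W$ and $W^0$ is a multiplier, and $\|\nabla\log\rho_y\|_p\prec1$.*

*Proof.* We have $|X_\theta|\lesssim L\sum_k|\theta_k|$. Lemma 5 therefore gives $\mathbb E_{Q_0}e^{p|X_\theta|}\lesssim1$. Together with $X_\theta=O_\prec(\sqrt\varepsilon)$ in $L^p(Q_0)$, this proves (6).

The bounds on $X_b$ and its derivatives follow from the product rule, (F2) and (6). Indeed, $h-h_0$, $\nabla h$ and $\mathcal Lh$ are all $O(d^{-s/2})$ in $L^p$.

By (F1) and (3), $|\nabla h|^2\lesssim\sum_{1\le k<q}d^{k-1-ks}\lesssim1$ everywhere. Hence $\|\nabla(W\phi_k)\|_{op}^2\prec d^k\le d^{K-1}$ for $k<K$. For the last block, (F1) gives $\|W^0\nabla\phi_K\|_{op}^2\prec d^{K-1}$. This proves (8).

Finally, $\rho_y$ is proportional to
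$$\exp\big\{\ell(y,\chi(h))-\ell(y,h_0)+w_y(h)\theta_{<K}+w_y(h_0)\theta_K\big\}.$$
This is a multiplier in the variables $(h,\theta_{<K},\theta_K)$. Its integral tends to $1$, by Lemma 5 with $k=1$. The gradient of the exponent is $O_\prec(1)$ in $L^p$ by (F2). ∎

For $f\in\mathcal F$, define the local parameter
$$\theta(f)=\big(\bar\Gamma(f)-\bar\Gamma(h)\big)_{\le K}.$$

**Lemma 8.** *Suppose that $f\in\mathcal F$ and $\|f-h\|^2\prec\varepsilon$. Then $\theta=\theta(f)$ belongs to $\Theta$ for a suitable $C_0$, and*
$$\|\Gamma(f)-\bar\Gamma(h)-\theta\|\prec\varepsilon,\qquad |\mathbb E_{P_f}W-\theta_0|\prec\varepsilon,\qquad \|P_f^{\otimes n}-Q_\theta^{\otimes n}\|_{TV}\prec\sqrt n\,\varepsilon .$$

*Proof.* Since $\bar\Gamma$ is Lipschitz, $\|\theta\|^2\prec\varepsilon$. Lemma 5 shows that $\theta$ is graded. It also shows that the discarded part, of degree at least $2q$, has norm $O_\prec(d^{-qs})$. This gives $\theta\in\Theta$ and the first bound.

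Put $\eta=f-\chi(h)$, so that $\|\eta\|_4^2\prec\varepsilon$. By (F4), in $L^2(Q_0)$,
$$\sqrt{dP_f/dQ_0}=1+\tfrac12\psi(y,\chi(h))\,\eta+O_\prec(\varepsilon).$$
Taylor's formula for $\Gamma$ on the range of $\chi$ gives $\sqrt{I(\chi(h))}\,\eta=\theta+O_\prec(\varepsilon)$ in $L^2$. Hence
$$\sqrt{dP_f/dQ_0}=1+\tfrac12W\theta+O_\prec(\varepsilon)\quad\text{in }L^2(Q_0).\tag{9}$$
Squaring (9), multiplying by $W$ and using (5) gives the second bound.

Since $d^{-s/2}d^{-Ks/2}=d^{-qs}$, (7) gives $X_\theta=W\theta+O_\prec(\varepsilon)$ in $L^p(Q_0)$. Now use $|e^x-1-x|\le x^2e^{|x|}$ and the exponential moments of $X_\theta$. They give $\mathbb E_{Q_0}e^{X_\theta}=1+O_\prec(\varepsilon)$, and then show that $\sqrt{dQ_\theta/dQ_0}$ also has the expansion (9). So the Hellinger distance between $P_f$ and $Q_\theta$ is $O_\prec(\varepsilon)$. Squared Hellinger distance is subadditive over products, which gives the third bound. ∎

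### A.3 Smoothing by the inputs

Let $\mathsf E$ be the diagonal matrix equal to $L^{-3}$ on the block of degree $0$ and to $1/n$ on the other blocks. In Sections A.3 and A.4 we fix $j\le K$ and $\theta\in\Theta$, and we keep only the blocks of degree at most $j$ in $\xi$ and $\mathsf E$.

Let $\xi_1,\xi_2,\dots$ be the feature vectors of independent samples from $Q_\theta$. Let $G$ be an independent Gaussian vector with identity covariance and arbitrary mean.

**Lemma 9.** *Let $T=\xi_1+\dots+\xi_m+\mathsf EG$ with $n/2\le m\le n$. Let $F$ be measurable with $|F|\le1$, and put $H(z)=\mathbb EF(z+T)$. Then $\sup_z|\partial^rH(z)|\prec1$ for each fixed $r$.*

*Proof.* Up to a constant shift, $T$ can be split into any fixed number of independent pieces of the form
$$T'=\sum_{i\le n'}\xi_i+\mathsf E'G'.$$
Here $n'\asymp n$, $\mathsf E'$ is a constant multiple of $\mathsf E$, and $G'$ is standard Gaussian. For a bounded function $F$ with values in any Euclidean space, write $F^*(z)=\mathbb EF(z+T')$. Then $F^*$ is smooth with bounded derivatives, and $\sup|F^*|\le\sup|F|$. Gaussian integration by parts and Bessel's inequality give
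$$\sup|\partial F^*|\lesssim n\sup|F|.\tag{10}$$

We claim that, when $F$ is smooth with bounded derivative,
$$\sup|\partial F^*|\le L^C\sup|F|+d^{-c}\sup|\partial F|,\tag{11}$$
with constants that do not depend on the target space.

To prove (11), define
$$U_b=-\sum_{i\le n'}(\mathcal L+\nabla\log\rho_{y_i}\cdot\nabla)\langle b,\xi_i\rangle+\langle\mathsf E'b,G'\rangle,\qquad \mathsf A=\sum_{i\le n'}\nabla\xi_i(\nabla\xi_i)^\top+\mathsf E'^2 .$$
The terms with irregular $y_i$ are zero. Integrate by parts in $G'$, and in each $x_i$ given $y_i$. For scalar $F$ this gives
$$\mathbb E[U_bF(z+T')]=\mathbb E\langle\partial F(z+T'),\mathsf Ab\rangle.\tag{12}$$
The summands of $U_b$ are independent and centred, so Lemma 7 gives $\mathbb EU_b^2\prec|b|^2$.

Let $\Lambda$ be the diagonal matrix $(n'/n)\operatorname{diag}(\lambda_k)+\mathsf E'^2$, where $\lambda_k$ is the eigenvalue of $-\mathcal L$ on $V_k$. Since $\lambda_k\ge1$ for $k\ge1$, we have $\|\Lambda^{-1}\|_{op}\lesssim L^6$. By (5), (6) and (7),
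$$\mathbb E[\nabla X_b\cdot\nabla X_{b'}]=\sum_k\lambda_k\langle b_k,b_k'\rangle+O_\prec\big((d^{-s/2}+\sqrt\varepsilon)|b||b'|\big).$$
Thus $\|\mathbb E\mathsf A-\Lambda\|_{op}\le d^{-c}$. By independence and (8),
$$\mathbb E|(\mathsf A-\mathbb E\mathsf A)b|^2\le n'\,\mathbb E|\nabla\xi(\nabla\xi)^\top b|^2\prec\alpha\,\mathbb E|\nabla X_b|^2\prec\alpha|b|^2.$$
Together these give $\mathbb E|(\mathsf A-\Lambda)b|^2\le d^{-c}|b|^2$.

Now let $F$ have components $F^a$. Take vectors $e^a$ with $\sum_a|e^a|^2=1$, and put $b^a=\Lambda^{-1}e^a$. By (12), with all functions evaluated at $z+T'$,
$$\sum_a\mathbb E\langle\partial F^a,e^a\rangle=\sum_a\mathbb E[U_{b^a}F^a]-\sum_a\mathbb E\langle\partial F^a,(\mathsf A-\Lambda)b^a\rangle .$$
The Cauchy–Schwarz inequality gives (11).

Use one piece for (10), and then $J$ further pieces for (11), where $J$ is fixed and $nd^{-cJ}\le1$. Averaging over these $J+1$ pieces turns any bounded $F$ into a function whose derivative is $O_\prec(\sup|F|)$. Averaging commutes with differentiation. Repeating the operation $r$ times, each time on the derivative just obtained, proves the lemma. ∎

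### A.4 Stein's identity in the direction of the parameter

**Proposition 10.** *Let $S=\xi_1+\dots+\xi_n+\mathsf EG$. Let $\zeta\in V_j\cap\Theta^\circ$ and $v=\sqrt n\,\zeta$. Uniformly in $h,\theta,\zeta$, the mean of $G$, and smooth $F$ with bounded derivative and $|F|\le1$,*
$$\operatorname{Cov}\big(\langle v,S\rangle,F(S)\big)=\langle v,\mathbb E\,\partial F(S)\rangle+o(1).$$

*Proof.* The Gaussian part of $S$ contributes at most $|\mathsf Ev|=o(1)$ to the covariance. By symmetry, the rest equals
$$n\operatorname{Cov}(g,F_1(\xi)),\qquad\text{where}\quad \xi=\xi_1,\quad g=\langle v,\xi\rangle=X_\zeta,\quad F_1(z)=\mathbb EF(z+S-\xi_1).$$

**Step 1: regularity of $F_1$.** By Lemma 9, $\sup|\partial^rF_1|\prec1$ for each fixed $r$. Also $\mathbb E\,\partial F_1(\xi)=\mathbb E\,\partial F(S)$, so this vector is $O_\prec(1)$.

Let $m=\lfloor n/2\rfloor$, and let $H$ be the average of $F$ over $G$ and the last $n-m$ samples. Then $F_1(\xi_1)$ and $\partial F_1(\xi_1)$ are the conditional expectations, given the first sample, of $H(\sum_{i\le m}\xi_i)$ and $\partial H(\sum_{i\le m}\xi_i)$. Both of these are $O_\prec(1)$ by Lemma 9. Their centred conditional expectations given different samples are orthogonal and identically distributed. Bessel's inequality gives
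$$\operatorname{Var}F_1(\xi)+\mathbb E|\partial F_1(\xi)-\mathbb E\,\partial F(S)|^2\prec1/n.\tag{13}$$

**Step 2: moments.** Let $\mathcal A$ be the $\sigma$-field generated by $y_1$ if $j=K$, and the trivial one if $j<K$. Write $\mathbb E^{\mathcal A}$ and $\operatorname{Cov}^{\mathcal A}$ for conditional expectation and covariance. In both cases,
$$|\mathbb E^{\mathcal A}g|\prec\varepsilon.\tag{14}$$
For $j<K$ this follows from (5) and (6). For $j=K$, Lemmas 5 and 7 give
$$\Big|\int W^0\rho_y\zeta\,d\mu\Big|\prec d^{-Ks/2}\|\zeta\|\prec d^{-Ks}\le\varepsilon .$$

Suppose that $q\ge2$, and put $\kappa=d^{j/4}/\sqrt n$. Then $s>1/2$, and $\kappa\le1$ because $K/2<\gamma$. Apply Lemma 6 to each block of $\xi^{\otimes r}$, conditionally on $y_1$. For fixed $r\ge0$ we obtain
$$|\mathbb E^{\mathcal A}\xi^{\otimes r}|\prec\kappa^r,\qquad |\mathbb E^{\mathcal A}[g\,\xi^{\otimes r}]|\prec\kappa^rd^{-j/4}\|\zeta\|.\tag{15}$$
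The first bound also holds for $\int\xi(x,y)^{\otimes r}d\mu(x)$, for every $y$.

**Step 3: polynomial approximation.** Take $D=1$ if $q=1$. Otherwise take a fixed $D$ with $\alpha^D\le n^{-2}$. In both cases $\alpha^{(D+1)/2}\le1/n$ and $\alpha^{D/2}\le n^{-1/2}$.

We construct a polynomial $\Pi(z)=\sum_{r=0}^D\langle T_r,z^{\otimes r}\rangle$, with symmetric $\mathcal A$-measurable tensors $T_r$, such that $|T_r|\prec1$ for $r\ge1$ and, in $L^{3/2}(Q_\theta)$,
$$(F_1-\Pi)(\xi)=O_\prec(1/n),\qquad \partial(F_1-\Pi)(\xi)=O_\prec(n^{-1/2}).\tag{16}$$

If $j<K$, then $|\xi|^2\prec\alpha$, and the Taylor polynomial of $F_1$ at $0$ works.

If $j=K$, then $|\xi|$ can be large. For each $y$ we define $\Pi$ by
$$\int\partial^r(F_1-\Pi)\big(\xi(x,y)\big)\,d\mu(x)=0,\qquad r=0,\dots,D.$$
The $r$-th equation reads
$$\int\partial^rF_1(\xi)\,d\mu=\sum_{l=r}^D\frac{l!}{(l-r)!}\,T_l\Big[\int\xi^{\otimes(l-r)}d\mu\Big].$$
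This system is triangular. Solving from $r=D$ down to $r=1$, with the moment bounds of Step 2, gives $|T_r|\prec1$. No moment bound is needed when $D=1$.

By the Poincaré inequality (F3) and (8), for $0\le r\le D$,
$$\|\partial^r(F_1-\Pi)(\xi)\|\prec\sqrt\alpha\,\|\partial^{r+1}(F_1-\Pi)(\xi)\|.$$
Since $\partial^{D+1}\Pi=0$, iteration gives (16) in $L^2(\mu)$ for each $y$. For regular $y$, Hölder's inequality and $\|\rho_y\|_4\prec1$ transfer it to $L^{3/2}(\rho_y\mu)$. For irregular $y$ we have $\xi=0$, and both errors vanish.

**Step 4: expansion of the covariance.** Write
$$\operatorname{Cov}(g,F_1(\xi))=\operatorname{Cov}(\mathbb E^{\mathcal A}g,F_1(\xi))+\mathbb E\big[(g-\mathbb E^{\mathcal A}g)(F_1-\Pi)(\xi)\big]+\sum_{r=1}^D\mathbb E\big\langle T_r,\operatorname{Cov}^{\mathcal A}(g,\xi^{\otimes r})\big\rangle .$$
Multiply by $n$. The first term is then $O_\prec(\sqrt n\,\varepsilon)$, by (13) and (14). The second is $O_\prec(\|\zeta\|)$, by (16). Terms with $r\ge2$ occur only when $q\ge2$. By (15) they are
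$$O_\prec(n\kappa^2d^{-j/4}\|\zeta\|)=O_\prec(d^{j/4}\|\zeta\|).$$

It remains to treat $r=1$. Put $\mathsf c=\operatorname{Cov}^{\mathcal A}(g,\xi)$. Testing against unit vectors, and using the moment bounds for $X_b$ given $y$, shows that $|\mathsf c|\prec\|\zeta\|/\sqrt n$. Also
$$T_1=\mathbb E^{\mathcal A}\partial\Pi(\xi)-\sum_{r\ge2}r\,T_r\big[\mathbb E^{\mathcal A}\xi^{\otimes(r-1)}\big].$$
So (13), (15) and (16) give $\mathbb E|T_1-\mathbb E\,\partial F(S)|\prec n^{-1/2}+\kappa\mathbf 1_{q\ge2}$. Therefore
$$n\,\mathbb E\langle T_1,\mathsf c\rangle=\langle n\mathbb E\mathsf c,\mathbb E\,\partial F(S)\rangle+O_\prec\big(\|\zeta\|+d^{j/4}\|\zeta\|\mathbf 1_{q\ge2}\big).$$

Let $b$ be a unit vector of degree at most $j$. By (14), (6), (7) and (5),
$$\sqrt n\,\langle\mathbb E\mathsf c,b\rangle=\mathbb E[X_\zeta X_b]+O_\prec(\varepsilon)=\langle\zeta,b\rangle+O_\prec\big(\varepsilon+\sqrt\varepsilon\|\zeta\|+d^{-s/2}\|\zeta\|\mathbf 1_{j=K}\big).$$
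The last error is $O_\prec(\varepsilon)$. Hence $|n\mathbb E\mathsf c-v|\prec\sqrt n\,\varepsilon$.

The total error is
$$o(1)+O_\prec\big(\sqrt n\,\varepsilon+\sqrt\varepsilon+d^{j/4}\|\zeta\|\mathbf 1_{q\ge2}\big).$$
For $j=0$, the last term is $O_\prec(\sqrt\varepsilon)$. For $j\ge1$ and $q\ge2$, it is $O_\prec(d^{-j(s-1/2)/2})$. By (3), every term tends to zero. ∎

### A.5 Interpolation of experiments

**Lemma 11.** *Let $Y_t=Y'+Y''\cos t+Y'''\sin t$, where $Y',Y'',Y'''$ are finite-dimensional random vectors with all exponential moments under a law $\mathbb P$. For $u$ in a bounded set, let $\mathbb P_{u,t}$ be the law proportional to $e^{\langle u,Y_t\rangle}\mathbb P$. Let $\mathcal Y_t$ be the experiment of observing $Y_t$ under $\mathbb P_{u,t}$. Then*
$$\Delta(\mathcal Y_0,\mathcal Y_{\pi/2})\le\frac\pi4\sup_{u,\,t\in[0,\pi/2],\,F}\big|\operatorname{Cov}_{u,t}\big(\langle u,\dot Y_t\rangle,F(Y_t)\big)\big|,$$
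*where $F$ ranges over smooth compactly supported functions with $|F|\le1$.*

*Proof.* Call the supremum $\beta$. The statistic $Y_t$ is sufficient for $(\mathbb P_{u,t})_u$. From $\mathcal Y_t$ we can therefore generate $(Y',Y'',Y''')$, and hence $Y_{t'}$, under $\mathbb P_{u,t}$.

By the moment assumption, in $L^1(\mathbb P_{u,t'})$,
$$\frac{d\mathbb P_{u,t}}{d\mathbb P_{u,t'}}=1+(t-t')\big(\langle u,\dot Y_{t'}\rangle-\mathbb E_{u,t'}\langle u,\dot Y_{t'}\rangle\big)+O\big((t-t')^2\big).$$
The constant may depend on the vectors and on the parameter set, but it is uniform in $u,t,t'$. Integrating against $F(Y_{t'})$ gives
$$\delta(\mathcal Y_t,\mathcal Y_{t'})\le\tfrac12\beta|t-t'|+O\big((t-t')^2\big).$$
This holds for either order of $t$ and $t'$. Sum over a partition of $[0,\pi/2]$ and let its mesh tend to zero. ∎

**Theorem 12 (Local equivalence).** *Uniformly in the centre $h$,*
$$\Delta\Big((Q_\theta^{\otimes n})_{\theta\in\Theta^\circ},\ \big(N(\sqrt n\,\theta,\mathrm{Id})\big)_{\theta\in\Theta^\circ}\Big)\to0 .$$

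*Proof.* Put $u=\sqrt n\,\theta$. Under the base law $\mathbb P$, take $n$ independent samples from $Q_0$ and two independent standard Gaussian vectors $G$ and $Z$. Let $S=\sum_i\xi_i+\mathsf EG$, now with all blocks $S_0,\dots,S_K$.

Tilting by $e^{\langle u,S\rangle}$ gives the samples and $G$ the law $Q_\theta^{\otimes n}\otimes N(\mathsf Eu,\mathrm{Id})$, and $S$ is sufficient for this family. On $\Theta^\circ$ we have $|\mathsf Eu|\lesssim1/L$. So the exponential family generated by $S$ is within $o(1)$ of $(Q_\theta^{\otimes n})$.

For $j=K,K-1,\dots,0$ in turn, apply Lemma 11 to
$$Y_t=(S_0,\dots,S_{j-1},\ S_j\cos t+Z_j\sin t,\ Z_{j+1},\dots,Z_K).$$
Under $\mathbb P_{u,t}$, the samples are independent with law $Q_{\theta'}$, where $\theta'=\theta_{<j}+\theta_j\cos t\in\Theta$. The vectors $G$ and $Z$ remain independent Gaussians with identity covariance.

Let $\tilde F(S_{\le j})$ be the average of $F(Y_t)$ over $Z$. Gaussian integration by parts in $Z_j$ gives
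$$\operatorname{Cov}\big(\langle u,\dot Y_t\rangle,F(Y_t)\big)=-\sin t\,\Big[\operatorname{Cov}\big(\langle u_j,S_j\rangle,\tilde F(S_{\le j})\big)-\langle u_j,\mathbb E\,\partial\tilde F(S_{\le j})\rangle\Big].$$
By Proposition 10 with $\zeta=\theta_j$, this is $o(1)$ uniformly. After the $K+1$ stages we reach the exponential family generated by $Z$, which is $N(u,\mathrm{Id})$. ∎

### A.6 Final proof of Theorem 1

For a centre $h$ and a constant $C_1$, put
$$\mathcal F(h)=\Big\{f\in\mathcal F:\ \|f-h\|^2\le L^{C_1}\varepsilon,\ \ \Big|\int\big(\bar\Gamma(f)-\bar\Gamma(h)\big)d\mu\Big|\le\frac{L^2}{\sqrt n}\Big\}.$$

**Lemma 13.** *Let $n'\asymp n$, and let $C_1$ be large enough. In each of $\mathcal E_{n'}$ and $\mathcal G_{n'}$ there is a data-dependent centre $\hat h$, taking countably many values, such that $f\in\mathcal F(\hat h)$ with probability $1-o(1)$, uniformly over $f\in\mathcal F$.*

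*Proof.* Write $\mathrm H$ for the Hellinger distance. For $f,f'\in\mathcal F$,
$$\mathrm H(P_f,P_{f'})\asymp\|f-f'\|\asymp\|\Gamma(f)-\Gamma(f')\|.\tag{17}$$
The upper bounds by $\|f-f'\|$ follow from (F4). So do the pointwise lower bounds on the set where $|f|,|f'|\le A+1$. The complement of that set has negligible measure, so by (F2) it carries a negligible fraction of $\|f-f'\|^2$. This proves (17).

Take a $1/n$-net in $L^2$ of the elements of $\mathcal F$ of degree less than $q$. The logarithm of its size is $O(Ld^{q-1})$. Every $f\in\mathcal F$ is within $O(\sqrt\varepsilon)$ of the net.

In $\mathcal E_{n'}$, apply (F5) to half of the data. By (17), this gives a net point $\tilde h$ with $\mathbb E\|f-\tilde h\|^2\prec\varepsilon$. Form $W$ with centre $\tilde h$. Let $\hat c$ be $\int\bar\Gamma(\tilde h)d\mu$ plus the average of $W$ over the other half of the data.

In $\mathcal G_{n'}$, let $\hat g$ be the observed part of degree less than $q$. Lemma 5 gives $\mathbb E\|\hat g-\Gamma(f)\|^2\prec\varepsilon$. Let $\tilde h$ minimize $\|\Gamma(\tilde h)-\hat g\|$ over the net. By (17), again $\mathbb E\|f-\tilde h\|^2\prec\varepsilon$. Let $\hat c$ be the observed coefficient of degree $0$.

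In both cases, round $\hat c$ to a multiple of $1/n$. By the Markov and Chebyshev inequalities, together with Lemma 8 and $|W|\lesssim L$ in the first case, we have with probability $1-o(1)$
$$\|f-\tilde h\|^2\prec\varepsilon,\qquad \Big|\hat c-\int\bar\Gamma(f)\,d\mu\Big|\le L^2/\sqrt n .$$
The map $t\mapsto\int\bar\Gamma(\tilde h+t)d\mu$ has derivative at least $c$ on $[-1,1]$. On the event above, it therefore takes the value $\hat c$ at some $t=O_\prec(\sqrt\varepsilon)$. Put $\hat h=\tilde h+t$, with $t=0$ if there is no solution in $[-1,1]$. ∎

We can now prove Theorem 1. By (2) and (F4), replacing $f$ by $f_{\le K}$ changes the law in either experiment by $O(\sqrt n\,d^{-qs})=o(1)$ in total variation. It suffices to prove equivalence over $\mathcal F$.

Restrict both experiments to $\mathcal F(h)$. Then $\theta(f)\in\Theta^\circ$. By Lemma 8, $\mathcal E_n$ is within $o(1)$ of $(Q_{\theta(f)}^{\otimes n})_f$. In $\mathcal G_n$, subtract the known function $\bar\Gamma(h)$. Lemma 8 then shows that $\mathcal G_n$ is within $o(1)$ of $(N(\sqrt n\,\theta(f),\mathrm{Id}))_f$. By Theorem 12, the two restricted experiments are at distance $o(1)$, uniformly in $h$. The same argument applies with $n_1=\lfloor n/2\rfloor$ or $n_2=n-n_1$ in place of $n$.

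Write $\mathcal E_n=\mathcal E_{n_1}\otimes\mathcal E_{n_2}$. Compute $\hat h$ from the first factor, and apply to the second factor the Markov kernel belonging to $\mathcal F(\hat h)$. This is measurable because $\hat h$ takes countably many values, and it can be done in either direction. Lemma 13 gives
$$\Delta(\mathcal E_{n_1}\otimes\mathcal E_{n_2},\ \mathcal E_{n_1}\otimes\mathcal G_{n_2})\to0 .$$
Computing $\hat h$ from $\mathcal G_{n_2}$ instead gives
$$\Delta(\mathcal E_{n_1}\otimes\mathcal G_{n_2},\ \mathcal G_{n_1}\otimes\mathcal G_{n_2})\to0 .$$
Finally, $\mathcal G_{n_1}\otimes\mathcal G_{n_2}$ is equivalent to $\mathcal G_n$ by sufficiency. ∎

## B Proof of non-equivalence

### B.1 A decision problem

Suppose that $s\le s_*(\gamma)$, so that $r_d\gtrsim n^{-1/2}$. Let $k$ attain the maximum in (1); necessarily $k\ge1$. For a small constant $c_*>0$, put
$$m=\lfloor\min\{c_*nr_d,\ L\sqrt n\}\rfloor,\qquad \omega=m/\sqrt n .$$
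Then $c\le\omega\le L$, $m\le N_k$ and $m/n\le c_*d^{-ks}$. If $\sqrt n\,r_d\to\infty$, then $\omega\to\infty$. Otherwise $\omega\asymp1$.

Let $\varphi:\mathbb S^d\to\mathbb R^m$ list $m$ orthonormal elements of $V_k$. Let $\Upsilon$ be the second-order Taylor polynomial of $\Gamma^{-1}$ at $0$. For $u\in\mathbb R^m$, put
$$g_u=\langle u,\varphi\rangle/\sqrt n,\qquad f_u=\Upsilon(g_u).$$
Give $u$ the prior $N(0,\mathrm{Id}_m)$. The event $|u|^2\le2m$ has probability $1-o(1)$. On this event, the squared $[\mathcal H]^s$ norm of $g_u$ is $O(c_*)$. That of $g_u^2$ is $O(d^{2ks}\|g_u\|^4)=O(c_*^2)$. So $f_u\in\mathcal B$ if $c_*$ is small.

We also have $|\Gamma(\Upsilon(t))-t|\lesssim|t|^3$ for all real $t$. On the same event,
$$\sqrt n\,\|\Gamma(f_u)-g_u\|\lesssim\sqrt n\,(m/n)^{3/2}\to0.$$
Thus, up to $o(1)$, observing $\mathcal G_n$ amounts to observing $z\sim N(u,\mathrm{Id}_m)$.

An action is a pair $(a,M)$, where $a\in\mathbb R^m$ and $M$ is positive semidefinite with $|M|\le1$. The loss will be a bounded increasing function of
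$$J=(u-a)^\top M(u-a)-\tfrac12\operatorname{tr}M.$$

**Lemma 14.** *For any randomized procedure based on $z$, the variable $J$ stochastically dominates a variable with mean $0$ and variance at most $1/2$.*

*Proof.* Given $z$ and the action, $u\sim N(z/2,\mathrm{Id}/2)$. By (F6), $J$ is stochastically smallest when $a=z/2$. In that case it has conditional mean $0$ and conditional variance $|M|^2/2$. ∎

### B.2 The advantage of knowing the design

Put $\varphi_i=\varphi(x_i)$ and $\Xi=n^{-1}\sum_i\varphi_i\varphi_i^\top-\mathrm{Id}$.

**Lemma 15.** *With probability $1-o(1)$ we have $\max_i|\varphi_i|^2\prec m$ and $\|\Xi\|_{op}\prec\sqrt{m/n}$, and the design determines a positive semidefinite $M$ with*
$$|M|=1,\qquad \|M\|_{op}\prec m^{-1/2},\qquad \operatorname{tr}(M\Xi)\asymp\omega .$$

*Proof.* By (F2), $\||\varphi|^2\|_p\le(2p)^km$ for all $p\ge1$. Taking $p\asymp L$ gives the bound on $\max_i|\varphi_i|^2$. With (F7), it also gives the bound on $\|\Xi\|_{op}$. Chebyshev's inequality gives $|\operatorname{tr}\Xi|\prec\omega$ with probability $1-o(1)$.

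Put $B_i=\varphi_i\varphi_i^\top-\mathrm{Id}$, so that $|\Xi|^2=n^{-2}\sum_{i,l}\langle B_i,B_l\rangle$. The variable $|B_i|^2=|\varphi_i|^4-2|\varphi_i|^2+m$ has mean between $m^2-m$ and $Cm^2$, and second moment $O(m^4)$. So the diagonal part of the sum is of order $\omega^2$ with probability $1-o(1)$.

For the off-diagonal part, note that
$$\langle B_1,B_2\rangle=\langle\varphi_1,\varphi_2\rangle^2-|\varphi_1|^2-|\varphi_2|^2+m.$$
By (F2) in $x_2$, this has second moment $O(m^2)$. Since the $B_i$ are independent and centred, the off-diagonal part has mean zero and variance $O(m^2/n^2)=o(1)$. Hence $|\Xi|\asymp\omega$ with probability $1-o(1)$.

By (F2) and (F8), $\Xi+\tau\,\mathrm{Id}$ is positive semidefinite with probability $1-o(1)$, where $\tau=C\sqrt{m/n}$. Since $\tau\operatorname{tr}\Xi=o(1)$ and $\tau^2m\asymp\omega^2$,
$$|\Xi+\tau\,\mathrm{Id}|\asymp\omega,\qquad \operatorname{tr}\big((\Xi+\tau\,\mathrm{Id})\Xi\big)\asymp\omega^2.$$
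Take $M=(\Xi+\tau\,\mathrm{Id})/|\Xi+\tau\,\mathrm{Id}|$. ∎

In $\mathcal E_n$ we use this $M$, with $M=0$ outside the event of Lemma 15. We also take
$$a=\frac1{2\sqrt n}\sum_iW_i\varphi_i,\qquad W_i=\frac{\psi(y_i,0)}{\sqrt{I(0)}}.$$

**Lemma 16.** *Conditionally on a design in the event of Lemma 15, and uniformly over such designs, $4J+\operatorname{tr}(M\Xi)$ has mean $o(1)$ and variance $O(1)$.*

*Proof.* Write $g_i=g_u(x_i)$ and $g_*=\max_i|g_i|$. Each $g_i$ is Gaussian with variance $O_\prec(m/n)$, so $g_*=O_\prec(\sqrt{m/n})$ in every $L^p$. Given $u$, the $W_i$ are independent. By (F4) and Taylor's formula, there are constants $c_2,c_3$ such that
$$\mathbb E[W_i|u]=g_i+c_2g_i^2+O(|g_i|^3),\qquad \mathbb E[W_i^4|u]\lesssim1+g_i^8,$$
$$\sigma_i^2:=\operatorname{Var}(W_i|u)=1+c_3g_i+O(g_i^2+g_i^4).$$
Since $\|\Xi\|_{op}\le1$, for all numbers $t_i$,
$$\Big|n^{-1/2}\sum_it_i\varphi_i\Big|^2\le2\sum_it_i^2.\tag{18}$$

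Define
$$N=n^{-1/2}\sum_i(W_i-\mathbb E[W_i|u])\varphi_i,\qquad \beta=n^{-1/2}\sum_i(\mathbb E[W_i|u]-g_i)\varphi_i,\qquad e=\Xi u+\beta.$$
Then $2(u-a)=u-N-e$, and
$$\begin{aligned}4J={}&(u^\top Mu-\operatorname{tr}M)-2u^\top MN+(N^\top MN-\operatorname{tr}M)\\&-2u^\top M\Xi u-2u^\top M\beta+(2N^\top Me+e^\top Me).\end{aligned}$$
We treat the six terms in order. Below, $o(1)$ is meant in $L^2$.

The first two terms have mean $0$ and variance $O(1)$.

For the third, put $t_i=\varphi_i^\top M\varphi_i=O_\prec(\sqrt m)$. Given $u$, the variable $N^\top MN$ is a quadratic form in independent centred variables. Its matrix has Hilbert–Schmidt norm at most $2$, so its expected conditional variance is $O(1)$. Its conditional mean is
$$\frac1n\sum_i\sigma_i^2t_i=\operatorname{tr}M+\operatorname{tr}(M\Xi)+\frac{c_3}n\sum_ig_it_i+O_\prec\big(\sqrt m\,(g_*^2+g_*^4)\big).$$
The sum $n^{-1}\sum_ig_it_i$ is centred Gaussian, with variance $O_\prec(m/n)$ by (18). The last error is $O_\prec(m^{3/2}/n)=o(1)$.

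For the fourth, $u^\top M\Xi u=\operatorname{tr}(M\Xi)+o(1)$, because $|M\Xi|\le\|\Xi\|_{op}$.

For the fifth, put $\beta'=c_2n^{-1/2}\sum_ig_i^2\varphi_i$. By (18), in every $L^p$,
$$|\beta'|\prec1,\qquad |\beta-\beta'|\prec\sqrt n\,(m/n)^{3/2}.$$
Also $|Mu|=O(1)$ in every $L^p$. So it suffices to consider $u^\top M\beta'$. This is an odd function of $u$, hence it has mean zero. Its gradient in $u$ is
$$M\beta'+\frac{2c_2}n\sum_ig_i\varphi_i\varphi_i^\top Mu,$$
whose norm is at most $\|M\|_{op}|\beta'|+Cg_*|Mu|=o(1)$. The Gaussian Poincaré inequality gives $u^\top M\beta'=o(1)$.

For the sixth, $|e|\prec1$ in every $L^p$, and $\|M\|_{op}\prec m^{-1/2}$. Given $u$, the vector $N$ is centred with covariance at most $2\max_i\sigma_i^2\,\mathrm{Id}$. So this term is $o(1)$.

The third and fourth terms contribute $\operatorname{tr}(M\Xi)-2\operatorname{tr}(M\Xi)$ to the mean, which proves the lemma. ∎

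### B.3 Final proof of Theorem 2

For any loss in $[0,1]$, the Bayes risk based on $z$ is at most the risk of the procedure above plus $\delta(\mathcal G_n,\mathcal E_n)+o(1)$.

Suppose that $\omega\to\infty$, and use the loss $\mathbf 1\{J>-\sqrt\omega\}$. By Lemmas 15 and 16 and Chebyshev's inequality, its risk in $\mathcal E_n$ tends to $0$. By Lemma 14, the risk of every procedure based on $z$ tends to $1$. Hence $\delta(\mathcal G_n,\mathcal E_n)\to1$.

Suppose that $\omega\asymp1$. Let $J^T$ be $J$ truncated to $[-T,T]$, so that $|J^T-J|\le J^2/T$. In $\mathcal E_n$, Lemmas 15 and 16 give $\mathbb EJ^T\le-c+C/T+o(1)$. By Lemma 14, every procedure based on $z$ has $\mathbb EJ^T\ge-1/(2T)$. For a large fixed $T$, the loss $(J^T+T)/(2T)$ gives
$$\liminf\delta(\mathcal G_n,\mathcal E_n)\ge c/(4T)>0.$$

Finally, let $s<s_*(\gamma)$, and suppose that $\gamma$ is not an even integer. Then $q=\lceil\gamma/2\rceil$ satisfies $qs<\gamma/2<q$. The term $k=q$ of (1) shows that $\sqrt n\,r_d\to\infty$. ∎

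### B.4 Proof of Proposition 4

Let $k=\lfloor\gamma\rfloor+1$. Then $N_k>n$, so some nonzero $f\in V_k$ vanishes at all the design points. Scale it so that $\|f\|^2=c/n$. Since $ks\le\gamma$, we have $f\in\mathcal B$ for small $c$.

The targets $f$ and $0$ give the same law to the responses. On the other hand, $\Gamma(f)=\sqrt{I(0)}\,f+O(f^2)$, so (F2) gives $\sqrt n\,\|\Gamma(f)\|\asymp1$. Hence $\|G_f-G_0\|_{TV}\ge c'$ for some $c'>0$. Any Markov kernel sends the common law of the responses to a single law, which is at distance at least $c'/2$ from $G_f$ or from $G_0$. ∎

## C Auxiliary results

**(F1) Spherical harmonics** (Dai and Xu, 2013, Chapter 1). We have $|\phi_k(x)|^2=N_k$. With the scaling of Appendix A, $-\mathcal L\phi_k=\lambda_k\phi_k$, where $\lambda_k=k(k+d-1)/d$. A kernel depending only on $\langle x,x'\rangle$ acts as a scalar on each $V_k$. The quadratic form $(\nabla\phi_k)^\top\nabla\phi_k$ on the tangent space is rotation invariant and has trace $\lambda_kN_k$. Therefore
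$$\|\nabla\phi_k(x)\|_{op}^2=\lambda_kN_k/d\lesssim d^{k-1}.$$

**(F2) Hypercontractivity** (Beckner, 1992). For $b\in V_k$ and $p\ge2$, we have $\|b\|_p\le(p-1)^{k/2}\|b\|$. Consequently, on polynomials of bounded degree, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of $d$. Applied to the polynomial $|\nabla b|^2=\frac12\mathcal L(b^2)-b\mathcal Lb$, this gives $\|\nabla b\|_p\lesssim\|b-b_0\|$.

**(F3) Poincaré inequality.** Since $\lambda_1=1$, we have $\operatorname{Var}_\mu g\le\|\nabla g\|^2$. Summing over coordinates extends this to vector-valued $g$.

**(F4) Consequences of Assumption 2.** We have $|\ell(y,t+a)-\ell(y,t)-a\psi(y,t)|\le Ca^2$. Exponentiating and integrating in $y$ gives $\mathbb E_te^{a\psi(y,t)}\le e^{Ca^2}$. This has the following consequences.

- The score is centred and uniformly sub-Gaussian, so $I$ is bounded and $\Gamma$ is Lipschitz. The Kullback–Leibler divergence between $p(\cdot|t)$ and $p(\cdot|t')$ is at most $C(t-t')^2$.
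- Since $|\psi(y,t)-\psi(y,0)|\le C|t|$, dominated convergence shows that $I(t)$ and $\mathbb E_t\psi(y,0)^r$ are smooth in $t$. The latter is $O(1+|t|^r)$, and for $r=1$ its derivative at $0$ is $I(0)$.
- The function $\partial_t^2\sqrt p=(\frac12\partial_t^2\ell+\frac14\psi^2)\sqrt p$ is bounded in $L^2(dy)$. Hence, in $L^2(dy)$,
$$\sqrt{p(\cdot|t')}=\big(1+\tfrac12(t'-t)\psi(\cdot,t)\big)\sqrt{p(\cdot|t)}+O\big((t'-t)^2\big).$$
- By this expansion, positivity of $I$ and identifiability, the Hellinger distance between $p(\cdot|t)$ and $p(\cdot|t')$ is of order $|t-t'|$ on compact sets.

**(F5) Selection from a finite family** (Birgé, 2006). Given $n$ independent draws from $P$ and a finite family $\mathcal N$ of laws, there is an estimator $\hat P\in\mathcal N$ with
$$\mathbb E\,\mathrm H^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal N}\mathrm H^2(P,P')+\frac{1+\log\#\mathcal N}n\Big),$$
where $C$ is universal.

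**(F6) Anderson's inequality** (Anderson, 1955). A centred Gaussian measure gives a symmetric convex set at least as much mass as any translate of that set.

**(F7) Sample covariance** (Rudelson, 1999). Let $\varphi_1,\dots,\varphi_n$ be independent copies of a random vector $\varphi$ with $\mathbb E\varphi\varphi^\top=\mathrm{Id}$, and let $\Xi=n^{-1}\sum_i\varphi_i\varphi_i^\top-\mathrm{Id}$. Then
$$\mathbb E\|\Xi\|_{op}\le C\sqrt{\frac{\log n}n}\,\big(\mathbb E|\varphi|^{\log n}\big)^{1/\log n},$$
provided the right side is less than $1$.

**(F8) Lower tail** (Oliveira, 2016). In the setting of (F7), suppose that $\varphi\in\mathbb R^m$ and $\mathbb E\langle b,\varphi\rangle^4\le B|b|^4$ for all $b$. Then, with probability at least $1-2e^{-m}$, the smallest eigenvalue of $\Xi$ is at least $-C\sqrt{Bm/n}$, where $C$ is universal.
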